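\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\CBayes}{\mathcal{C}_{\mathrm{Bayes}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Comparing R\'enyi privacy guarantees of von Mises-Fisher mechanisms without Bessel functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private machine learning, the von Mises-Fisher (VMF) mechanism protects a gradient by randomising its direction. Biswas et al.\ proved that its R\'enyi differential privacy parameter increases with the concentration $\kappa$, for $\kappa\geq 1$, and decreases with the dimension. Their proof consists of two separate term-by-term comparisons of products of Bessel series. In this paper, we give a proof of a few lines that uses neither Bessel functions nor series. The first claim follows, for all $\kappa\geq 0$, from the positivity of a variance. The second claim follows from the first, because adding dimensions amounts to shrinking $\kappa$ by a random factor. Both monotonicities are strict.
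\end{abstract}

\begin{IEEEkeywords}
R\'enyi differential privacy, metric privacy, von Mises-Fisher mechanism, Bayes capacity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Private training of machine learning models usually relies on Gaussian noise, whose guarantee is expressed in terms of \emph{differential privacy} (DP). An alternative is the von Mises-Fisher (VMF) mechanism~\cite{WK21}, which perturbs a unit vector in $\mathbb{R}^p$ and satisfies \emph{metric privacy}. Biswas et al.~\cite{Biswas25} placed the two mechanisms on a common scale by computing the \emph{R\'enyi DP} (RDP) parameter $\tau_\alpha$ of the VMF mechanism.

Their main structural result, Theorem~1 of~\cite{Biswas25}, says that $\tau_\alpha$ increases with the concentration $\kappa$ and decreases with the dimension $p$. It is their reason for perturbing the whole gradient of a network at once, instead of one layer at a time. The proof starts from a closed form for $\tau_\alpha$ in Bessel functions and handles each parameter by its own long calculation. This leads us to ask: \emph{is there a single reason why less concentration and more dimensions both improve privacy?}

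We show that there is. The parameter $\tau_\alpha$ depends on $p$ and $\kappa$ only through the law of $\kappa U_p$, where $U_p$ is one coordinate of a uniformly random unit vector in $\mathbb{R}^p$. For $q>p$, the variable $U_q$ is distributed as $U_p$ times an independent factor in $(0,1)$. Raising the dimension therefore acts as a random reduction of $\kappa$, and only the dependence on $\kappa$ has to be examined.

\medskip
\noindent\textbf{Key contributions:}
\begin{enumerate}
\item We prove Theorem~1 of~\cite{Biswas25} directly from the definition of the mechanism, deducing its second part from its first by a one-line inequality. The proof gives strict monotonicity and does not need the hypothesis $\kappa\geq1$.
\item We check that the same argument covers the closed form for $\tau_\alpha$ at every real Bessel order $\nu\geq -1/2$, whether or not $\nu$ comes from a dimension.
\end{enumerate}
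For completeness, Section~\ref{sec:bayes} also rederives the three theorems of~\cite{Biswas25} on Bayes' capacity and corrects a factor of $2$ in one of them. The main proof is independent of that section.

\section{Related Work}\label{sec:related}

\emph{R\'enyi privacy of the VMF mechanism.}
RDP is due to Mironov~\cite{Mironov17}, and the R\'enyi divergence between VMF distributions was computed by Kitagawa and Rowley~\cite{KR22}. Reference~\cite{Biswas25} proves each monotonicity by multiplying truncated Bessel series and pairing the terms with indices $(s_1,s_2)$ and $(s_2,s_1)$. For the dimension, it also needs an inequality between quotients of Gamma functions.

\emph{Monotonicity of Bessel functions.}
Apart from~\cite{Biswas25}, the nearest results are in the literature on special functions, where both claims are known in other forms. Monotonicity in $\kappa$ amounts to the statement that $uI_\nu'(u)/I_\nu(u)$ increases for $u>0$. Baricz, Ponnusamy and Vuorinen~\cite[Theorem~1(b)]{BPV} credit this to Gronwall for $\nu>0$ and give four proofs. These use, respectively, a Tur\'an inequality, a Riccati equation with a known bound, the product over the Bessel zeros, and the lemma of Biernacki and Krzy\.z~\cite{BK55} on quotients of power series. Monotonicity in the dimension amounts to the statement that $u^{\nu-\mu}I_\mu(u)/I_\nu(u)$ increases when $\mu<\nu$. A proof from the same lemma can be found in~\cite[Theorem~3.1(a)]{Mondal16}. These results hold for all orders above $-1$, a wider range than ours, although the mechanism only involves $\nu\geq 0$.

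The shortest earlier route that we know is thus to derive the closed form, expand it in series, and apply the Biernacki--Krzy\.z lemma twice. The usual proof of that lemma is a pairing of terms like the one in~\cite{Biswas25}. Our argument dispenses with the closed form, the series and the lemma, and it has only one monotonicity to establish.

\emph{Classical ingredients.}
We use two standard facts, and prove both. The first is the convexity of a cumulant generating function, which for the VMF family says that the mean resultant length increases with $\kappa$~\cite{MJ00}. The second describes the projection of a uniform point on a sphere~\cite{FKN90}; in terms of Bessel functions it is Sonine's first finite integral~\cite[\S12.11]{Watson44}. Our contribution is to combine them so that the claim about dimension becomes a consequence of the claim about concentration. We are not aware of an earlier proof along these lines.

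\section{The Privacy Model}\label{sec:model}

\begin{definition}[R\'enyi DP~\cite{Mironov17}]
Let $\alpha>1$. For distributions $P,Q$ with positive densities $f,g$ relative to a measure $\lambda$, put
\[
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\int f^\alpha g^{1-\alpha}\,d\lambda .
\]
A mechanism is $(\alpha,\tau)$-RDP when this divergence is at most $\tau$ for its output distributions on any two adjacent inputs.
\end{definition}

\subsubsection{Notation}
For an integer $p\geq2$, let $Y$ be uniform on the unit sphere $\Sph^{p-1}\subset\mathbb{R}^p$, and let $U_p$ be its first coordinate. The variable $U_p$ is bounded, symmetric about $0$ and not almost surely constant. We write
\[
M_p(t)=\E\, e^{tU_p}.
\]
By rotation invariance, $\E\,e^{v^TY}=M_p(\|v\|_2)$ for all $v\in\mathbb{R}^p$.

\subsubsection{VMF mechanism}
We take densities relative to the uniform probability measure on the sphere.

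\begin{definition}[VMF mechanism~\cite{WK21}]
On input $x\in\Sph^{p-1}$, the VMF mechanism with concentration $\kappa\geq0$ draws $y\in\Sph^{p-1}$ from the distribution $P_x$ with density $e^{\kappa x^Ty}/M_p(\kappa)$.
\end{definition}

\subsection{RDP guarantees for the VMF mechanism}

As in~\cite{Biswas25}, any two unit vectors may be adjacent, so the best RDP parameter is
\[
\tau_\alpha(p,\kappa)=\max_{x,x'\in\Sph^{p-1}}D_\alpha(P_x\|P_{x'}).
\]

\begin{proposition}[cf.~\cite{KR22,Biswas25}]\label{prop:rdp}
For $p\geq2$, $\kappa\geq0$ and $\alpha>1$,
\begin{equation}\label{eq:tau}
\tau_\alpha(p,\kappa)=\frac{1}{\alpha-1}\log\frac{M_p((2\alpha-1)\kappa)}{M_p(\kappa)}.
\end{equation}
See Appendix~\ref{app:rdp} for the proof.
\end{proposition}

To match this with the notation of~\cite{Biswas25}, put $\nu=p/2-1$. The usual expression for the VMF normalising constant is $M_p(t)=\Gamma(\nu+1)(2/t)^\nu I_\nu(t)$ for $t>0$, with $I_\nu$ the modified Bessel function of the first kind~\cite{MJ00}. For $\kappa>0$, it turns~\eqref{eq:tau} into
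\begin{equation}\label{eq:bessel}
\tau_\alpha=\frac{1}{\alpha-1}\log\frac{I_\nu((2\alpha-1)\kappa)}{(2\alpha-1)^{\nu}\,I_\nu(\kappa)},
\end{equation}
which is the quantity studied there. The proof of the following theorem makes no use of~\eqref{eq:bessel}.

\begin{theorem}[cf.~{\cite[Theorem~1]{Biswas25}}]\label{th:main}
Fix $\alpha>1$.
\begin{enumerate}
\item[$(i)$] For each $p\geq 2$, $\tau_\alpha(p,\kappa)$ is strictly increasing in $\kappa\in[0,\infty)$.
\item[$(ii)$] For each $\kappa>0$, $\tau_\alpha(p,\kappa)$ is strictly decreasing in $p$, and hence in $\nu$.
\end{enumerate}
See Appendix~\ref{app:main} for the proof.
\end{theorem}

In the remaining case $\kappa=0$, we have $\tau_\alpha=0$ in every dimension.

The theorem yields the recommendation of~\cite{Biswas25} to flatten gradients. Suppose that a vector is split into $m\geq2$ blocks of dimensions $p_i\geq2$ with sum $p$, and that each block is normalised and perturbed independently with concentration $\kappa>0$. R\'enyi divergences add over independent components, so the RDP parameter is $\sum_i\tau_\alpha(p_i,\kappa)>m\,\tau_\alpha(p,\kappa)$.

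One can also read~\eqref{eq:bessel} as a function of a real variable $\nu$. The argument covers this reading too.

\begin{proposition}\label{prop:real}
For $\alpha>1$, $\kappa>0$ and real $\nu\geq-1/2$, the right-hand side of~\eqref{eq:bessel} is strictly increasing in $\kappa$ and strictly decreasing in $\nu$. See Appendix~\ref{app:real} for the proof.
\end{proposition}

\section{Bayes' Capacity}\label{sec:bayes}

To assess reconstruction attacks, \cite{Biswas25} uses a second measure.

\begin{definition}[Bayes' capacity~\cite{Biswas25}]
If a mechanism $D$ has output density $f_x$ on input $x$, relative to a measure $\lambda$, then $\CBayes(D)=\int\sup_x f_x\,d\lambda$.
\end{definition}

The three theorems of~\cite{Biswas25} on this measure take the following form.

\begin{proposition}\label{prop:bayes}
\leavevmode
\begin{enumerate}
\item[$(a)$] If $C$ is a deterministic map onto the input set of $D$, then $\CBayes(D\circ C)=\CBayes(D)$.
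\item[$(b)$] The VMF mechanism has capacity $e^\kappa/M_p(\kappa)$.
\item[$(c)$] Adding $\mathcal{N}(0,\sigma^2 I)$ noise to inputs from the ball of radius $R$ in $\mathbb{R}^p$ gives capacity
\[
\sum_{i=0}^p\binom{p}{i}\frac{\Gamma\!\left(\frac{p-i}{2}+1\right)}{\Gamma\!\left(\frac p2+1\right)}\left(\frac{R}{\sqrt2\,\sigma}\right)^{i}.
\]
\end{enumerate}
See Appendix~\ref{app:bayes} for the proof.
\end{proposition}

Part~$(c)$ and its proof are the case of a ball in Hadwiger's classical formula for the Wills functional; see~\cite{Mourtada23}. In the statement printed in~\cite{Biswas25}, each term with $i<p$ is twice the one above. The calculation in the appendix of~\cite{Biswas25} agrees with~$(c)$. So does the case $R=0$, where there is a single input and the capacity must be $1$.

\section{Conclusions}

We have given a short proof that the RDP parameter of the VMF mechanism increases with the concentration and decreases with the dimension. The first property holds because a variance is positive. The second is the first property averaged over a random reduction of the concentration. Bessel functions remain useful for evaluating the guarantee numerically, but they are not needed to establish either property.

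\appendices

\section{Proofs for Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:rdp}}\label{app:rdp}
With $v=\alpha x-(\alpha-1)x'$, the definitions give
\[
e^{(\alpha-1)D_\alpha(P_x\|P_{x'})}=\frac{\E\,e^{\kappa v^TY}}{M_p(\kappa)}=\frac{M_p(\kappa\|v\|_2)}{M_p(\kappa)}.
\]
By symmetry, $M_p(t)=\E\cosh(tU_p)$, which increases for $t\geq0$. Finally, $\|v\|_2\leq2\alpha-1$, with equality when $x'=-x$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Put $c=2\alpha-1>1$. By~\eqref{eq:tau}, it is enough to prove both claims for
\[
G_p(\kappa)=M_p(c\kappa)/M_p(\kappa).
\]

$(i)$ Let $K=\log M_p$. As $U_p$ is bounded, we may differentiate under the expectation. We find that $K'(0)=\E\,U_p=0$, and that $K''(t)$ is the variance of $U_p$ when its law is reweighted by $e^{tU_p}/M_p(t)$. This variance is positive because $U_p$ is not constant. So for $\kappa>0$ we have $0<K'(\kappa)<K'(c\kappa)$, and
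\[
(\log G_p)'(\kappa)=cK'(c\kappa)-K'(\kappa)>0 .
\]

$(ii)$ Let $q>p$. Take a uniform point of $\Sph^{q-1}$ and write its first $p$ coordinates as $\rho Y$, where $\|Y\|_2=1$ and, almost surely, $0<\rho<1$. Rotating these $p$ coordinates preserves both $\rho$ and the law of the point, so $Y$ is uniform on $\Sph^{p-1}$ given $\rho$. Looking at the first coordinate, we get
\begin{equation}\label{eq:mix}
M_q(t)=\E\,M_p(\rho t)\qquad(t\in\mathbb{R}).
\end{equation}
For $\kappa>0$, part~$(i)$ gives $G_p(\rho\kappa)<G_p(\kappa)$ almost surely. Using~\eqref{eq:mix} at $c\kappa$ and then at $\kappa$,
\[
M_q(c\kappa)=\E\big[G_p(\rho\kappa)\,M_p(\rho\kappa)\big]<G_p(\kappa)\,M_q(\kappa).
\]
That is, $G_q(\kappa)<G_p(\kappa)$. \qed

\subsection{Proof of Proposition~\ref{prop:real}}\label{app:real}
The preceding proof uses only two facts. One is~\eqref{eq:mix} for some random $\rho\in(0,1)$. The other is that $M_p$ is the moment generating function of a bounded, symmetric, non-constant variable. We verify both for real $p=2\nu+2\geq1$, where we define
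\[
M_p(t)=\sum_{s\geq0}\frac{(t/2)^{2s}}{s!\,(p/2)_s},\qquad (a)_s=\frac{\Gamma(a+s)}{\Gamma(a)}.
\]
By the series defining $I_\nu$, this equals $\Gamma(\nu+1)(2/t)^\nu I_\nu(t)$ for $t>0$, so the right-hand sides of~\eqref{eq:tau} and~\eqref{eq:bessel} still agree.

For $q>p$, let $\rho$ be the square root of a $\mathrm{Beta}(\frac p2,\frac{q-p}{2})$ variable. Then $\E\rho^{2s}=(p/2)_s/(q/2)_s$, and taking expectations of the non-negative terms of $M_p(\rho t)$ gives~\eqref{eq:mix}.

Next, $M_1(t)=\cosh t=\E\,e^{t\xi}$ for a uniform random sign $\xi$. Applying~\eqref{eq:mix} with $p=1$, and taking $\xi$ independent of $\rho$, gives $M_q(t)=\E\,e^{t\rho\xi}$ for every $q>1$. Both $\xi$ and $\rho\xi$ are bounded, symmetric and non-constant. \qed

\section{Proofs for Section~\ref{sec:bayes}}\label{app:bayes}

\subsection{Proof of Proposition~\ref{prop:bayes}}
$(a)$ Since $C$ is onto, the two mechanisms have the same set of output densities, and hence the same pointwise supremum.

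$(b)$ At every $y$, the supremum of $e^{\kappa x^Ty}/M_p(\kappa)$ over $x$ is $e^\kappa/M_p(\kappa)$. We integrate this constant against a probability measure.

$(c)$ Let $d(y)$ be the distance from $y$ to the ball. The supremum of the densities at $y$ is $(2\pi\sigma^2)^{-p/2}$ times
\[
e^{-d(y)^2/(2\sigma^2)}=\int_0^\infty \mathbf{1}\big[d(y)\leq\sigma\sqrt{2s}\big]\,e^{-s}\,ds .
\]
The set $\{y: d(y)\leq r\}$ is a ball of radius $R+r$, whose volume is $\pi^{p/2}(R+r)^p/\Gamma(\frac p2+1)$. By Tonelli's theorem, the capacity equals
\[
\frac{1}{\Gamma(\frac p2+1)}\int_0^\infty\Big(\frac{R}{\sqrt2\,\sigma}+\sqrt s\Big)^p e^{-s}\,ds .
\]
Expanding the power by the binomial theorem gives the stated sum. \qed

\end{document}
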